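\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{tikz}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\di}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\WEL}{\mathrm{WEL}}
\newcommand{\REV}{\mathrm{REV}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator*{\argmax}{\arg\max}
\allowdisplaybreaks

\title{Strategic Storage under General Monotone Prices:\\ The Welfare Gap and the Flatness of Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

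\begin{document}
\maketitle

\begin{abstract}
A revenue-maximizing battery realizes at least $3/4$ of the optimal welfare gain under linear prices, but possibly a vanishing fraction under convex prices. The known bad examples use a demand with two levels. We show that the shape of demand alone can bound the loss, uniformly over all continuous nondecreasing price functions, for lossless batteries with power and energy limits. First, we assign to each deterministic, continuous, periodic demand curve a geometric parameter $\kappa\in[1/2,1]$, its flatness. One battery loses at most a fraction $\kappa$ of the optimal gain, and $n$ identical batteries have a pure Nash equilibrium that loses at most $\kappa/n$. Second, these bounds are tight for every $n$ and every value $\kappa<1$. For sinusoidal demand, the worst-case Price of Anarchy of one battery is exactly $(3+\sqrt3)/2$, and the worst-case Price of Stability of $n$ batteries is exactly $n/(n-1/\sqrt3)$. Third, we consider one non-anticipating battery and a stochastic demand that has a daily pattern and ends the cycle away from its extremes. There the Price of Anarchy is bounded over all price functions if and only if neither end of the expected load-duration curve is flat.
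\end{abstract}

\section{Introduction}

A large battery moves the prices at which it trades. An owner who maximizes revenue therefore shifts less energy than a planner who minimizes generation cost. The Price of Anarchy (PoA) is the ratio of the cost savings in the two regimes. It measures how much a market gives up by leaving storage in private hands.

Anunrojwong, Balseiro, Besbes and Xu~\cite{ABBX} bounded this ratio by $4/3$ for linear prices. Jiang, Nie and Skoulakis~\cite{JNS} extended the bound to continuous time, arbitrary stochastic demand and convex operating constraints, and obtained $1+1/(n(n+2))$ for $n$ identical batteries. They studied non-linear prices for one battery and a deterministic demand with two levels. In that benchmark the PoA is at most $2$ for monomials and is unbounded over convex price functions. They concluded that efficiency depends chiefly on the form of the price function, and left non-linear prices with stochastic demand or several batteries open.

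A guarantee that depends on the form of the price function is hard to apply. That function is a merit order, with long level stretches and abrupt rises, and it changes with fuel prices and outages. Daily demand is much more regular. We therefore exchange the quantifiers. We fix the demand, let the price function be adversarial, and ask which demands admit a guarantee.

The answer is that unbounded losses require flat peaks or troughs. Sinusoidal demand is the illustrative example of~\cite{JNS}, where linear prices give the ratio $4/3$. We show that no price function, power limit or energy limit can raise this ratio above $(3+\sqrt3)/2\approx2.37$, and that this number is exact.

\subsection{Our Contribution}

Throughout, batteries are lossless and have arbitrary power and energy limits. Price functions are continuous and nondecreasing. We assume nothing about their curvature, so revenue need not be concave.

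For a deterministic, continuous, periodic demand we define the \emph{flatness} $\kappa\in[1/2,1]$. Roughly, it is the largest share of a peak or trough that one rectangle can cover. For every price function, one battery has $PoA\le1/(1-\kappa)$. Moreover, $n$ identical batteries have a pure Nash equilibrium whose welfare gain is within a factor
\[
\frac{n}{n-\kappa}
\]
of the optimum, and all their symmetric equilibria are within $1/(1-\kappa)$ (Theorem~\ref{thm:upper}). Existence of the equilibrium is part of the result. Every $C^2$ demand curve with nondegenerate critical points has $\kappa<1$.

For every $n$ and every $\kappa\in[1/2,1)$, some demand curve of flatness $\kappa$ makes the factor $n/(n-\kappa)$ exact (Theorem~\ref{thm:lower} and Corollary~\ref{cor:exact}). The triangle wave, with $\kappa=1/2$, and the sinusoid, with $\kappa=1/\sqrt3$, are such curves. So competition restores efficiency in the best equilibrium uniformly over price functions. The worst-case rate is $1/n$, compared with $1/n^2$ for linear prices.

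For stochastic demand and one non-anticipating battery we give a characterization (Theorem~\ref{thm:stoch}). Suppose that demand in some hours strictly dominates demand in others, in the stochastic order, and that the cycle ends away from the extreme demand levels. Then the PoA is bounded over all price functions exactly when neither end of the expected load-duration curve is flat. The criterion does not involve the dependence of demand across time or the forecasts available to the battery. The resulting constant depends on the process and on the battery's limits, and we do not claim that it is sharp.

\subsection{Other Related Works}

\noindent\textbf{Strategic storage.} Sioshansi~\cite{Sio10} compares the welfare effects of storage under different owners. Besides their linear analysis, Anunrojwong et al.~\cite{ABBX} report that convex splines fitted to California and Texas data change the PoA only modestly. Brock et al.~\cite{BGSL} study a smoothed merit order numerically. We know of no earlier constant bound for storage that is uniform over price functions.

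\noindent\textbf{Shadow prices.} We use a multiplier that changes only when the store is full or empty. This is the Lagrangian method of Cruise, Flatley, Gibbens and Zachary~\cite{CFGZ}. It is applied in~\cite{CFZ} to competing stores with concave revenues. We need a continuous-time version without concavity, which we prove.

\noindent\textbf{Cournot competition.} Efficiency bounds for a single market typically restrict the curvature of the price function~\cite{AR03,TX14}. Bergstrom and Varian~\cite{BV85} observed that symmetric Cournot equilibria satisfy the first-order condition for a weighted average of welfare and profit. We use this average as a potential. For one good and identical firms, existence of equilibrium without concave profits goes back to McManus~\cite{McM64} and Roberts and Sonnenschein~\cite{RS76}.

\noindent\textbf{Bilateral trade.} At a fixed shadow price, a discharging battery solves the same problem as a buyer who makes an offer to a seller of unknown cost. Our main estimate adapts the argument behind Myerson's payment identity~\cite{Mye81} to this situation. The quantile-doubling rule in Section~\ref{sec:stoch} is adapted from the offers used by Deng, Mao, Sivan and Wang~\cite{DMSW} to approximate gains from trade.

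\section{Model and Notations}
\label{sec:model}

\subsection{Market Model}

We work in the model of~\cite{JNS} with power and energy limits. One market cycle is the interval $[0,1]$, and $|\cdot|$ denotes the length of a set of times. The demand $D(t)\in[0,1]$ is progressively measurable with respect to a filtration, which may also carry forecasts. A \emph{policy} is a progressively measurable discharge rate $B(t)$, where negative values mean charging. For $\gamma,c\in(0,\infty)$, let $\C=\C(\gamma,c)$ be the convex set of policies that almost surely satisfy
\[
|B(t)|\le\gamma,\qquad \Bigl|\int_s^tB\Bigr|\le c\quad\text{for all }s,t,\qquad \int_0^1B=0 .
\]
The energy limit says that $B$ has a \emph{state of charge} $e(t)=e(0)-\int_0^tB$ with values in $[0,c]$.

There are $n\ge1$ batteries, and battery $i$ chooses $B_i\in\C$. The aggregate $S=\sum_iB_i$ lies in $n\C=\C(n\gamma,nc)$. The net demand is $N=D-S$.

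\subsection{Pricing, Welfare, and Efficiency Metrics}

A \emph{price function} is a continuous nondecreasing $P:\R\to\R$ that is strictly increasing outside $[0,1]$. Any continuous nondecreasing function on $[0,1]$ extends to one. Discharging at rate $s$ when demand is $x$ saves the generation cost $w(x,s)=\int_{x-s}^xP(z)\di z$. Define
\[
\WEL(S)=\E\int_0^1w(D,S)\di t,\qquad \REV(S)=\E\int_0^1S\,P(D-S)\di t,\qquad \OPT=\sup_{S\in n\C}\WEL(S).
\]
Since $P$ is nondecreasing,
\begin{equation}\label{eq:concave}
w(x,s')-w(x,s)\ge(s'-s)\,P(x-s').
\end{equation}
Taking $s=0$ gives $\WEL\ge\REV$.

Battery $i$ earns $\E\int_0^1B_i\,P(N)\di t$. A \emph{pure Nash equilibrium} is a profile in which no battery gains by choosing another policy in $\C$. It is \emph{symmetric} if all $B_i$ coincide. For $n=1$ it is simply a maximizer of $\REV$. The Price of Anarchy $PoA$ and the Price of Stability $PoS$ are the supremum and the infimum of $\OPT/\WEL(S)$ over pure Nash equilibria, with $0/0=1$.

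\begin{remark}
The model of~\cite{JNS} also requires $0\le N\le1$. We do not impose this, but the equilibria in Theorem~\ref{thm:upper} satisfy it, and so do the comparison policies in Theorems~\ref{thm:lower} and~\ref{thm:stoch}. Imposing it only removes deviations and can only lower $\OPT$. Hence all our results for one battery, and Theorem~\ref{thm:upper}(a) for every $n$, remain true under this requirement. The case without structural constraints is then $\gamma=c=1$.
\end{remark}

\subsection{Flatness of Demand}

A \emph{demand curve} is a deterministic, continuous, nonconstant demand with $D(0)=D(1)$. We view it as a function on the circle $\T=\R/\mathbb Z$.

\begin{definition}\label{def:flat}
A \emph{peak} of a demand curve is a connected component $I$ of $\{D>z\}$, where $z\ge\min D$, together with the height function $h=D-z$. A \emph{trough} is a component $I$ of $\{D<z\}$, where $z\le\max D$, together with $h=z-D$. The \emph{flatness} of $D$ is
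\[
\kappa(D)=\sup\ \frac{a\cdot|\{t\in I: a\le h(t)<b\}|}{\int_I\min\{h(t),b\}\di t},
\]
where the supremum is over all peaks, all troughs and all $0<a<b$.
\end{definition}

For large $b$, the ratio is the share of the area under $h$ covered by a rectangle of height $a$ (Figure~\ref{fig:flat}). The parameter $b$ accounts for the power limit. A plateau at the top of the curve gives $\kappa=1$.

\begin{figure}[h]
\centering
\begin{tikzpicture}
\fill[gray!30] (-1.155,0) rectangle (1.155,1.333);
\draw[thick] (-2,0) parabola bend (0,2) (2,0);
\draw (-2.3,0)--(2.3,0) node[right]{$z$};
\draw[<->] (0,0)--(0,1.333) node[midway,right]{$a$};
\begin{scope}[xshift=6.5cm]
\fill[gray!30] (-1.85,0) rectangle (1.85,2);
\draw[thick] (-2,0)--(-1.85,2)--(1.85,2)--(2,0);
\draw (-2.3,0)--(2.3,0) node[right]{$z$};
\draw[<->] (0,0)--(0,2) node[midway,right]{$a$};
\end{scope}
\end{tikzpicture}
\caption{A rectangle covers at most a share $1/\sqrt3$ of a parabolic peak (left), but almost all of a plateau (right).}
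\label{fig:flat}
\end{figure}

For $q>0$ write $\kappa_q=(1+q)^{-1/q}$. The next lemma is proved in Appendix~\ref{app:flat}.

\begin{lemma}\label{lem:flat}
Let $D$ be a demand curve with flatness $\kappa$.
\begin{itemize}
\item[(i)] $1/2\le\kappa\le1$.
\item[(ii)] If $y\mapsto|\{t\in I:h(t)\ge y\}|^q$ is convex on $(0,\infty)$ for every peak and trough, then $\kappa\le\kappa_q$.
\item[(iii)] If on every peak and trough $h$ has Lipschitz constant at most $\rho\cdot\max h/|I|$, then $1/(1-\kappa)\le1+2\rho$. In particular, $\kappa<1$ if $D$ is $C^2$ and $D''\ne0$ at its critical points.
\end{itemize}
\end{lemma}

\section{Deterministic Demand}
\label{sec:det}

\subsection{Upper Bounds}

\begin{theorem}\label{thm:upper}
Let $D$ be a demand curve with flatness $\kappa$. The following hold for every price function, all limits $\gamma,c$ and every $n\ge1$.
\begin{itemize}
\item[(a)] There is a symmetric pure Nash equilibrium with $\WEL(S)\ge(1-\kappa/n)\,\OPT$.
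\item[(b)] Every symmetric pure Nash equilibrium has $\WEL(S)\ge(1-\kappa)\,\OPT$, and $0\le N\le1$ almost everywhere.
\item[(c)] If $P$ is $C^1$ with $P'>0$, then every pure Nash equilibrium is symmetric.
\end{itemize}
In particular, $PoS\le n/(n-\kappa)$, and one battery has $PoA\le1/(1-\kappa)$.
\end{theorem}

The proof uses three lemmas. The first reduces the existence of an equilibrium to an optimization problem. The second splits the cycle into peaks and troughs with constant shadow prices. The third bounds the loss on one peak.

For an integer $k\ge1$, let
\[
\psi_k(x,s)=\Bigl(1-\frac1k\Bigr)w(x,s)+\frac1k\,sP(x-s),\qquad
\Psi_k=\Bigl(1-\frac1k\Bigr)\WEL+\frac1k\REV .
\]
The function $\Psi_n$ is the weighted average of~\cite{BV85}. It is not an exact potential, but it bounds the gain from every deviation from a symmetric profile, however large.

\begin{lemma}\label{lem:potential}
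If $S$ maximizes $\Psi_n$ over $n\C$, then $(S/n,\dots,S/n)$ is a pure Nash equilibrium.
\end{lemma}

\begin{proof}
A deviation to $B'\in\C$ produces the aggregate $S'=(1-\frac1n)S+B'\in n\C$, and $B'=\frac1nS'+(1-\frac1n)(S'-S)$. By~\eqref{eq:concave}, the deviator earns at most
\[
\tfrac1n\REV(S')+\bigl(1-\tfrac1n\bigr)\bigl(\WEL(S')-\WEL(S)\bigr)=\tfrac1n\REV(S)+\Psi_n(S')-\Psi_n(S)\le\tfrac1n\REV(S).\qedhere
\]
\end{proof}

\begin{definition}
A \emph{shadow price} for a deterministic $S\in\C(\Gamma,C)$ is a right-continuous function $\lambda$ of bounded variation on $\T$ with the following property. For some state of charge $e$ of $S$, we have $\mathrm d\lambda=\mu_1-\mu_0$, where $\mu_1$ and $\mu_0$ are finite nonnegative measures carried by $\{e=C\}$ and $\{e=0\}$, respectively.
\end{definition}

If $S'\in\C(\Gamma,C)$ has state of charge $\tilde e$, integration by parts gives
\begin{equation}\label{eq:support}
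\int\lambda S'\di t=\int\tilde e\di\lambda\le C\mu_1(\T)=\int\lambda S\di t .
\end{equation}
In particular $\int\lambda S\ge0$.

For numbers $x$ and $\lambda$, put $\A(x,\lambda)=\argmax_{|s|\le\Gamma}\{\psi_k(x,s)-\lambda s\}$. The following claim and lemma are proved in Appendix~\ref{app:shadow}.

\begin{claim}\label{clm:sign}
Let $p=P-\lambda$ and $s\in\A(x,\lambda)$. If $p(x)>0$, then $s>0$ and $p(x-s)\ge0$. If $p(x)<0$, then $s<0$ and $p(x-s)\le0$. If $p(x)=0$, then $p(x-s)=0$ and $0\in\A(x,\lambda)$.
\end{claim}

\begin{lemma}\label{lem:shadow}
Fix $k\ge1$ and $\Gamma,C>0$.
\begin{itemize}
\item[(i)] For any bounded measurable $D:\T\to\R$, the maximum of $\Psi_k$ over $\C(\Gamma,C)$ is attained. Every maximizer $S$ has a shadow price $\lambda$ with $S(t)\in\A(D(t),\lambda(t))$ almost everywhere.
\item[(ii)] Let $D$ be a demand curve and let $\lambda$ be a shadow price for some $S\in\C(\Gamma,C)$. Suppose that, almost everywhere, $S>0$ on $\{P(D)>\lambda\}$ and $S<0$ on $\{P(D)<\lambda\}$. Then $\lambda$ is continuous and takes values in the range of $P\circ D$. On each component $I$ of $\{P(D)>\lambda\}$ it is constant, and $I$ is a component of $\{D>z_0\}$ for $z_0=\max\{z:P(z)=\lambda|_I\}$. The mirror statement holds for $\{P(D)<\lambda\}$.
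\end{itemize}
\end{lemma}

Now consider one peak with a constant shadow price, and let $p=P-\lambda$ be the margin. At demand $x$, a planner facing this shadow price lowers net demand to a level $L(x)$, while the batteries stop at a level $M(x)$. At a single value of $x$ they can forgo almost all of the gain. This cannot happen throughout the peak, because the choices at different demand levels constrain each other.

\begin{lemma}\label{lem:key}
Let $I$ be a component of $\{D>z_0\}$, where $z_0\ge\min D$. Let $p$ be continuous and nondecreasing with $p(z_0)=0$. For $x\ge z_0$, let $L(x)=\max\{z_0,x-\Gamma\}$, and let $M(x)$ be the largest maximizer over $z\in[L(x),x]$ of
\[
f(x,z)=\Bigl(1-\frac1k\Bigr)\int_z^xp+\frac1k(x-z)\,p(z).
\]
Then
\[
\int_I\int_{L(D(t))}^{M(D(t))}p(z)\di z\di t\ \le\ \frac{\kappa(D)}{k}\int_I\int_{L(D(t))}^{D(t)}p(z)\di z\di t .
\]
\end{lemma}

\begin{proof}
For $u\le v$, integration by parts gives
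\begin{equation}\label{eq:diff}
f(x,v)-f(x,u)=\frac1k\int_u^v(x-z)\di p(z)-\int_u^vp(z)\di z ,
\end{equation}
which is nondecreasing in $x$.

The function $M$ is nondecreasing. Otherwise there are $x<x'$ with $u=M(x')<v=M(x)$. Both $u$ and $v$ lie in $[L(x'),x]$, so both are feasible at $x$ and at $x'$. From $f(x,v)\ge f(x,u)$ we get $f(x',v)\ge f(x',u)$. This contradicts the choice of $u$ as the largest maximizer at $x'$.

For $z\ge z_0$, let $\varphi(z)=\inf\{x\ge z_0:M(x)>z\}$. This function is nondecreasing and satisfies $z\le\varphi(z)\le z+\Gamma$. We claim that, for every $x>z_0$,
\begin{equation}\label{eq:myerson}
\int_{L(x)}^{M(x)}p(z)\di z\le\frac1k\int_{L(x)}^{M(x)}(\varphi(z)-z)\di p(z).
\end{equation}
Take a grid $z_0=x_0<\dots<x_m=x$ of mesh at most $\varepsilon$, and set $v_j=\max\{M(x_j),L(x)\}$. Then $L(x)=v_0\le\dots\le v_m=M(x)$. If $v_{j-1}<v_j$, then $v_j=M(x_j)$, and $v_{j-1}\ge L(x)\ge L(x_j)$ is feasible at $x_j$. So~\eqref{eq:diff} gives
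\[
\int_{v_{j-1}}^{v_j}p(z)\di z\le\frac1k\int_{v_{j-1}}^{v_j}(x_j-z)\di p(z).
\]
Every $z\ge v_{j-1}\ge M(x_{j-1})$ has $\varphi(z)\ge x_{j-1}\ge x_j-\varepsilon$. Summing over $j$ and letting $\varepsilon\to0$ proves~\eqref{eq:myerson}.

If $L(x)<z<M(x)$, then $\varphi(z)\le x<z+\Gamma$. The measure $\mathrm dp$ has no atoms. By~\eqref{eq:myerson} and Tonelli's theorem, the left side in the lemma is therefore at most
\[
\frac1k\int_{z_0}^\infty(\varphi(z)-z)\cdot\bigl|\{t\in I:\varphi(z)-z\le D(t)-z<\Gamma\}\bigr|\di p(z).
\]
The integrand vanishes unless $0<\varphi(z)-z<\Gamma$. In that case, apply Definition~\ref{def:flat} with $a=\varphi(z)-z$ and $b=\Gamma$ to each component of $\{D>z\}$ inside $I$, and add the results. We obtain the upper bound
\[
\frac{\kappa(D)}k\int_I\int_{z_0}^\infty\min\{(D(t)-z)_+,\Gamma\}\di p(z)\di t .
\]
Finally, $\min\{(x-z)_+,\Gamma\}=\int_{x-\Gamma}^x\one\{y>z\}\di y$, so the inner integral equals $\int_{L(D(t))}^{D(t)}p$.
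\end{proof}

For $k=1$ and no power limit, the lemma has a simple reading. A buyer with value $x$ offers the price $z$ to a seller whose cost has distribution function proportional to $p$. The battery's deadweight loss $\int_{z_0}^{M(x)}p$ is the seller's surplus. That surplus is at most what she would earn by posting a price herself, and the profit from a posted price is the area of a rectangle under the peak.

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:upper}.}
Put $\Gamma=n\gamma$ and $C=nc$. We prove (a) and (b) together, with $k=n$ in (a) and $k=1$ in (b). Pointwise statements hold almost everywhere, and $p=P-\lambda(t)$.

\paragraph{Step 1: a shadow price.} We find a shadow price $\lambda$ for the aggregate $S$ such that
\begin{equation}\label{eq:signs}
\begin{aligned}
p(D)>0&\ \Longrightarrow\ S>0\text{ and }p(N)\ge0,\\
p(D)<0&\ \Longrightarrow\ S<0\text{ and }p(N)\le0,\\
p(D)=0&\ \Longrightarrow\ p(N)=0 .
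\end{aligned}
\end{equation}
For (a), take a maximizer $S$ of $\Psi_n$ and its shadow price from Lemma~\ref{lem:shadow}(i). It yields an equilibrium by Lemma~\ref{lem:potential}, and~\eqref{eq:signs} is Claim~\ref{clm:sign}.

For (b), the policy $B=S/n$ maximizes revenue over $\C(\gamma,c)$ against the residual demand $\widetilde D=D-(n-1)B$. Lemma~\ref{lem:shadow}(i) gives a shadow price $\lambda$ for $B$, and hence for $S=nB$, such that
\begin{equation}\label{eq:br}
B(t)\in\argmax_{|s|\le\gamma}\ s\cdot p(\widetilde D(t)-s).
\end{equation}
Comparing with $s=0$ gives $B\,p(N)\ge0$. Suppose $p(D)>0$. If $B\le0$, then $p(\widetilde D)\ge p(D)>0$, and Claim~\ref{clm:sign} forces $B>0$, a contradiction. So $B>0$ and $p(N)\ge0$. The case $p(D)<0$ is symmetric. If $p(D)=0$, monotonicity gives $B\,p(N)\le0$. Then either $B=0$ and $N=D$, or $p(N)=0$. This proves~\eqref{eq:signs}.

In both cases Lemma~\ref{lem:shadow}(ii) applies. By~\eqref{eq:signs}, $P(N)$ lies between $P(D)$ and $\lambda$, and hence in $[P(0),P(1)]$. Therefore $0\le N\le1$.

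\paragraph{Step 2: net demand on a peak.} Let $I$ be a component of $\{p(D)>0\}$. Take $z_0$ from Lemma~\ref{lem:shadow}(ii), and take $L$ and $M$ from Lemma~\ref{lem:key}. We show that $N\le M(D)$ on $I$. Suppose that $N>M(D)$. Then $N\in[L(D),D]$, so $f(D,M(D))>f(D,N)$.

In (a) this contradicts $S\in\A(D,\lambda)$, because $f(x,x-s)=\psi_n(x,s)-\lambda s$. In (b) it says that $s\,p(D-s)>S\,p(N)$ for $s=D-M(D)\in(S,\Gamma]$. The rate $s/n$ is allowed in~\eqref{eq:br}, and it leaves net demand $\widetilde D-s/n\ge D-s$. It therefore earns at least $s\,p(D-s)/n>B\,p(N)$, contradicting~\eqref{eq:br}.

\paragraph{Step 3: summing up.} Let
\[
W^*(t)=\max_{|s|\le\Gamma}\{w(D,s)-\lambda s\},\qquad W(t)=w(D,S)-\lambda S .
\]
On $I$ we have $W^*=\int_{L(D)}^Dp$. Since $p(N)\ge0$ and $N\le M(D)$, we also have $W=\int_N^Dp\ge\int_{M(D)}^Dp$. Lemma~\ref{lem:key} gives $\int_IW\ge(1-\kappa/k)\int_IW^*$.

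The same inequality holds on each component of $\{p(D)<0\}$. To see this, replace $D$, $P(z)$, $S$, $\lambda$ by $1-D$, $-P(1-z)$, $-S$, $-\lambda$. This preserves $W$, $W^*$ and $\kappa$. On $\{p(D)=0\}$ we have $W=W^*=0$.

By~\eqref{eq:support}, $\OPT\le\int W^*+\int\lambda S$ and $\int\lambda S\ge0$. Hence
\[
\WEL(S)=\int W+\int\lambda S\ge\Bigl(1-\frac\kappa k\Bigr)\Bigl(\int W^*+\int\lambda S\Bigr)\ge\Bigl(1-\frac\kappa k\Bigr)\OPT .
\]

For (c), the first-order condition of battery $i$ in the direction $B_j-B_i$ is
\[
\int\bigl(P(N)-B_iP'(N)\bigr)(B_j-B_i)\di t\le0 .
\]
Adding the same inequality with $i$ and $j$ exchanged gives $\int P'(N)(B_i-B_j)^2\di t\le0$, so $B_i=B_j$. \qed

\subsection{Lower Bounds}

The matching lower bound depends only on the shape of the demand near its maximum. It holds for any fixed limits and for every equilibrium.

\begin{theorem}\label{thm:lower}
Let $D$ be a demand curve with $\ell(r):=|\{D>1-r\}|\sim Ar^{1/q}$ as $r\downarrow0$, where $A,q>0$. Fix $n$, $\gamma$ and $c$. For every $\varepsilon>0$ there is a $C^1$ price function, convex if $n=1$, for which $\OPT>0$ and every pure Nash equilibrium has
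\[
\WEL(S)\le\Bigl(1-\frac{\kappa_q}{n}+\varepsilon\Bigr)\OPT .
\]
\end{theorem}

\begin{cor}\label{cor:exact}
Fix any $n$, $\gamma$ and $c$.
\begin{itemize}
\item[(a)] The sinusoid $D(t)=(1+\sin2\pi t)/2$ has flatness $1/\sqrt3$, and $\sup_PPoS=n/(n-1/\sqrt3)$.
\item[(b)] For $q\ge1$, the curve $D(t)=1-|2t-1|^q$ has flatness $\kappa_q$, and $\sup_PPoS=n/(n-\kappa_q)$. These values $\kappa_q$ fill the interval $[1/2,1)$.
\end{itemize}
For $n=1$ the same formulas give $\sup_PPoA$, even if $P$ is required to be convex. The value is $(3+\sqrt3)/2$ for the sinusoid and $2$ for the triangle wave $q=1$.
\end{cor}

\noindent\emph{Proof of Theorem~\ref{thm:lower}.}
Let $\alpha=1+1/q$. For small $\delta>0$, put
\[
P(z)=(1-z)^{-n\alpha}\qquad\text{for }z\le1-\delta .
\]
Extend $P$ to a $C^1$ function with $P'>0$. For $n=1$ use the tangent line, so that $P$ is convex. For $n\ge2$ use any extension with $P(1)\le P(1-\delta)+1$. Let $G(z)=\int_{-\infty}^zP$, which is finite because $n\alpha>1$. Asymptotic notation refers to $\delta\to0$.

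By Theorem~\ref{thm:upper}(c), every equilibrium is symmetric. It therefore satisfies~\eqref{eq:br}, with a shadow price that lies in the range of $P$ and so is positive. We claim that
\begin{equation}\label{eq:withhold}
1-N\le\max\{\delta,\,(1+q)(1-D)\}.
\end{equation}
This is clear if $B\le0$ or $N\ge1-\delta$. Otherwise the derivative of the objective in~\eqref{eq:br} at $B$ is nonnegative, so $BP'(N)\le P(N)-\lambda\le P(N)$. Thus $D-N=nB\le(1-N)/\alpha$, which rearranges to $1-N\le(1+q)(1-D)$.

Let $J=A\int_\delta^1r^{\alpha-1-n\alpha}\di r$, and note that $J\to\infty$. By~\eqref{eq:withhold}, $|\{N>1-r\}|\ge\ell(r/(1+q))$ for $r>\delta$. Hence
\[
\int G(N)\di t\ge\int_\delta^\infty r^{-n\alpha}\,\ell\Bigl(\frac r{1+q}\Bigr)\di r=(\kappa_q+o(1))J .
\]
Similarly,
\[
\int G(D)\di t=\int_0^\delta P(1-r)\,\ell(r)\di r+(1+o(1))J .
\]
For $n=1$ the first term is $O(1)$, since $P(1)=(1+\alpha)\delta^{-\alpha}$. For $n\ge2$ it is asymptotic to $A\delta^{\alpha-n\alpha}/\alpha$, and hence to $(n-1)J$. In both cases $\int G(D)=(n+o(1))J$. It follows that $\WEL(S)\le(n-\kappa_q+o(1))J$, uniformly over equilibria.

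The planner can discharge $(D-1+\eta)_+$ and recharge at a constant rate on $\{D<(1+\min D)/2\}$. For a small $\eta>0$ independent of $\delta$, this policy lies in $\C$ and keeps net demand in $[0,1-\eta]$. So $\OPT\ge\int G(D)-G(1-\eta)=(n+o(1))J$. Taking $\delta$ small completes the proof. \qed

\medskip
\noindent\emph{Proof of Corollary~\ref{cor:exact}.}
Each curve has at most one peak and one trough at each level. For the sinusoid, $|\{D\ge z\}|=\frac1\pi\arccos(2z-1)$ on $[0,1]$. At $y=\cos\theta$, the derivative of $\arccos^2y$ is $-2\theta/\sin\theta$, which is negative and increasing in $y$. So the peaks satisfy Lemma~\ref{lem:flat}(ii) with $q=2$, and so do the troughs by symmetry. Also $\ell(r)\sim\frac2\pi\sqrt r$.

For the curves in (b), the peak and the trough at level $z$ have $|\{h\ge y\}|$ equal to $(1-z-y)_+^{1/q}$ and $(1-(1-z+y)^{1/q})_+$, respectively. Both have convex $q$-th powers, and $\ell(r)=r^{1/q}$ for $r\le1$.

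In each case $\kappa\le\kappa_q$ by Lemma~\ref{lem:flat}(ii). Theorems~\ref{thm:upper} and~\ref{thm:lower} then force $\kappa=\kappa_q$ and give the suprema. \qed

\section{Stochastic Demand}
\label{sec:stoch}

Under uncertainty the shadow price reacts to news and need not be constant on a peak. We take a different route, and construct policies that earn a fixed share of $\OPT$ without knowing the price function.

For a set of times $T$, let $\nu_T(Y)=\E\,|\{t\in T:D(t)\in Y\}|$, and let $\nu=\nu_{[0,1]}$. We normalize demand so that the smallest and largest points of the support of $\nu$ are $0$ and $1$. The \emph{expected load-duration curve} is $d(u)=\inf\{z\ge0:\nu((z,1])\le u\}$. For $z\ge0$, we have $d(u)>z$ exactly when $u<\nu((z,1])$. We make two assumptions.
\begin{itemize}
\item[(A1)] \emph{The cycle ends away from the extremes.} There are $\tau\in(0,1)$ and a compact $K\subset(0,1)$ such that, almost surely, $D(t)\in K$ throughout the \emph{closing period} $[1-\tau,1]$.
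\item[(A2)] \emph{There is a daily pattern.} There are disjoint sets of times $T_+$ and $T_-$ of equal length with $\nu_{T_+}((z,1])>\nu_{T_-}([z,1])$ for all $z\in(0,1)$.
\end{itemize}

\begin{definition}
Let $\omega_+(z)=\int(x-z)_+\di\nu(x)$ and $\omega_-(z)=\int(z-x)_+\di\nu(x)$. The \emph{flatness at the top} is
\[
\kappa_+=\limsup_{z\uparrow1}\kappa_+(z),\qquad\text{where}\quad\kappa_+(z)=\sup_{y>z}\frac{(y-z)\,\nu([y,1])}{\omega_+(z)}\le1 .
\]
The \emph{flatness at the bottom}, $\kappa_-$, is the flatness at the top of $1-D$. An end is \emph{flat} if its flatness equals $1$.
\end{definition}

\begin{theorem}\label{thm:stoch}
Let $n=1$, fix $\gamma$ and $c$, and let $D$ satisfy (A1) and (A2).
\begin{itemize}
\item[(a)] If $\kappa_+<1$ and $\kappa_-<1$, there is a constant $Q=Q(D,\gamma,c)$ such that $\sup_{B\in\C}\REV(B)\ge\OPT/Q$ for every price function. Hence every revenue maximizer has $\WEL\ge\OPT/Q$.
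\item[(b)] If $\kappa_+=1$ or $\kappa_-=1$, then for every $Q$ there is a price function for which $\OPT>0$, a revenue maximizer exists, and every revenue maximizer has $\WEL\le\OPT/Q$.
\end{itemize}
\end{theorem}

\begin{example}\label{ex:noise}
Let $D(t)=m(t)+Z(t)$, where $m$ is continuous and $\sigma=\min m<m(1)<\max m=1-\sigma$ for some $\sigma>0$. Suppose that $Z$ takes values in $[-\sigma,\sigma]$, and that all $Z(t)$ have the same density, bounded on this interval between two positive constants. Their dependence over time is arbitrary. A stationary reflected Ornstein--Uhlenbeck process is one instance. Appendix~\ref{app:example} checks that Theorem~\ref{thm:stoch}(a) applies. So even if $m$ has exact plateaus, such noise of any positive size makes the PoA bounded over all price functions.
\end{example}

Both parts of the proof restore the initial charge during the closing period. Fix $0<z_-<z_+<1$ with $K\subset(z_-,z_+)$. A \emph{rule} is a bounded Borel function $g(t,x)$ such that $g(t,\cdot)$ is constant on $K$ for each $t\ge1-\tau$. Its \emph{completion} is
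\[
B_g(t)=g(t,D(t))-\frac{\Delta}{\tau}\one\{t\ge1-\tau\},\qquad\Delta=\int_0^1g(s,D(s))\di s .
\]
By (A1), $\Delta$ is known at time $1-\tau$, so $B_g$ is a policy. It integrates to zero, and $|B_g|\le2\|g\|_\infty/\tau$. Hence there is $\varepsilon_0\in(0,1]$ such that, whenever $\|g\|_\infty\le\varepsilon_0$, we have $B_g\in\C$ and net demand stays in $(z_-,z_+)$ during the closing period.

\subsection{Upper Bound}

\noindent\emph{Proof of Theorem~\ref{thm:stoch}(a).}
Choose $\bar\kappa<1$ and $z_\pm$ so that $\kappa_+(z)\le\bar\kappa$ on $[z_+,1)$ and the mirror condition holds on $(0,z_-]$.

\paragraph{Step 1: reduction to thresholds.} Write $P$ as a constant plus a superposition of unit steps. The constant contributes nothing, because $\int B=0$. So for $B\in\C$,
\[
\REV(B)=\int r_B(z)\di P(z),\qquad r_B(z)=\E\int_0^1B\,\one\{N>z\}\di t,
\]
and
\[
\WEL(B)=\int\E\int_0^1\bigl[(D-z)_+-(N-z)_+\bigr]\di t\di P(z).
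\]
The last expectation is at most $\omega_+(z)$. Since $\int B=0$, it also equals $\E\int_0^1[(z-D)_+-(z-N)_+]\di t$, which is at most $\omega_-(z)$. With $\omega=\min\{\omega_+,\omega_-\}\le1$, we get
\begin{equation}\label{eq:optlayer}
\OPT\le\int_0^1\omega(z)\di P(z).
\end{equation}
We now construct policies whose functions $r_B$ have a positive combination that dominates $\omega$. All of them keep $N$ in $[0,1]$, so $r_B=0$ outside $[0,1]$. Since $P$ is continuous, we may ignore countably many thresholds.

\paragraph{Step 2: high and low thresholds.} Draw $V$ uniformly from $[0,1]$, independently of everything else, and set $U(x)=\nu((x,1])+V\nu(\{x\})$. If $x$ has law $\nu$, then $U(x)$ is uniform on $[0,1]$ and $x=d(U(x))$ almost surely. This is the distributional transform~\cite{Rus09}. For each value of $V$, consider the rule
\[
g(x)=\varepsilon_0\,\bigl(x-d(2U(x))\bigr)\,\one\{2U(x)<\nu((z_+,1])\}.
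\]
It is nonnegative and vanishes for $x\le z_+$. When it sells, it leaves net demand at least $d(2U(x))>z_+$. Its completion buys only at net demands below $z_+$. Let $r_+$ be the average of $r_{B_g}$ over $V$.

For $z<z_+$, every sale is counted in $r_{B_g}(z)$. Sales and purchases have equal volume, so $r_+(z)\ge0$.

For $z\in[z_+,1)$, no purchase is counted. Put $v=\nu((z,1])$ and $y=d(v/2)$. Every sale with $U<v/2$ is counted, so
\[
r_+(z)\ge\varepsilon_0\int_0^{v/2}\bigl(d(u)-d(2u)\bigr)\di u=\frac{\varepsilon_0}2\Bigl(\int_0^{v/2}d-\int_{v/2}^vd\Bigr)=\frac{\varepsilon_0}2\int_0^v|d(u)-y|\di u .
\]
Write the last integral as $\theta^2\omega_+(z)$ with $\theta\ge0$. We claim that $\theta\ge(1-\bar\kappa)/2$, and we may assume $\theta<1/2$. Let $h=\omega_+(z)/v$, the mean of $d-z$ on $(0,v)$. Then $y-z\ge(1-\theta^2)h$. Markov's inequality gives $\nu([y-\theta h,1])\ge(1-\theta)v$, and this is also clear when $\theta=0$. Therefore
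\[
\bar\kappa\ge\kappa_+(z)\ge(1-\theta-\theta^2)(1-\theta)\ge1-2\theta,
\]
which proves the claim. With $c_0=\varepsilon_0(1-\bar\kappa)^2/8$, we have shown that $r_+\ge0$ everywhere and $r_+\ge c_0\,\omega_+$ on $[z_+,1)$.

The mirror construction gives a function $r_-\ge0$ with $r_-\ge c_0\,\omega_-$ on $(0,z_-]$.

\paragraph{Step 3: middle thresholds.} There is $\eta>0$ such that
\begin{equation}\label{eq:margin}
\nu_{T_+}((z+\eta,1])-\nu_{T_-}([z-\eta,1])\ge\eta\qquad\text{for all }z\in[z_-,z_+].
\end{equation}
Indeed, by (A2) and continuity of measure, the inequality holds at each $z$ with some $\eta=2\eta_z>0$. It then holds with every $\eta\le\eta_z$ at all points within $\eta_z$ of $z$, and compactness applies.

An atom of $\nu$ at $1$ or $0$ would make that end flat. So we can choose $\delta>0$ with $[z_-,z_+]\subset Y:=[2\delta,1-2\delta]$ and $\nu(Y)\ge1-\eta/4$. Take $0<\varepsilon\le\varepsilon_0$ with $2\varepsilon/\tau<\min\{\eta,\delta\}$, and let $r_0=r_{B_g}$ for the rule
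\[
g(t,x)=\varepsilon\,\bigl(\one_{T_+}(t)-\one_{T_-}(t)\bigr)\one_Y(x).
\]
Since $|T_+|=|T_-|$, we have $\E|\Delta|\le\varepsilon\eta/4$. Hence $\E\int|B_g-\varepsilon(\one_{T_+}-\one_{T_-})|\di t\le\varepsilon\eta/2$. Also $|N-D|<\eta$. By~\eqref{eq:margin}, $r_0\ge\varepsilon\eta/2$ on $[z_-,z_+]$. All trades take place at net demands in $(\delta,1-\delta)$, so $r_0=0$ outside this interval. Everywhere $r_0\ge-1$.

\paragraph{Conclusion.} Let $\zeta=\frac{c_0}2\min\{\omega_+(1-\delta),\omega_-(\delta)\}>0$. Then $r_++r_-+\zeta r_0$ is at least $\zeta\varepsilon\eta/2$ on $[z_-,z_+]$, and at least $c_0\omega/2$ on the rest of $(0,1)$. So it is at least $c_1\omega$, where $c_1=\min\{\zeta\varepsilon\eta,c_0\}/2$ does not depend on $P$. Integrating against $\mathrm dP$ and using~\eqref{eq:optlayer} gives $(2+\zeta)\sup_B\REV(B)\ge c_1\OPT$. The last assertion follows from $\WEL\ge\REV$. \qed

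\subsection{Lower Bound}

We place an equal-revenue price curve, a variant of the counterexample in~\cite{JNS}, on a flat stretch of the load-duration curve.

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:stoch}(b).}
By symmetry, assume $\kappa_+=1$. Fix $\beta\in(0,1)$. There are $z>\max\{z_+,1-\varepsilon_0\}$ and $y\in(z,1]$ such that
\[
\omega_+(z)\le(1+\beta)R,\qquad\text{where }R=(y-z)\,\nu([y,1])>0 .
\]
On $[0,1]$, let $P(x)=p\bigl(\frac{x-z}{y-z}\bigr)$, where
\[
p(v)=\begin{cases}0,&v\le0,\\ v/(1-v),&0\le v\le1-\beta,\\ (1-\beta)/\beta,&v\ge1-\beta .\end{cases}
\]
Then $p\le1/\beta$ and $\int_0^1p=\ln(1/\beta)$. Every rule with $0\le g(x)\le(x-z)_+$ has a completion in $\C$, and that completion recharges at price zero. The rule $g(x)=(x-z)_+$ gives $\OPT\ge R\ln(1/\beta)$.

For each $x\in[0,1]$, the maximum of $sP(x-s)$ over $s\in\R$ is attained in $[0,(x-z)_+]$. The smallest maximizer in this interval defines such a rule. So the pointwise upper bound on revenue is attained. Consequently, every revenue maximizer $B$ maximizes $sP(D-s)$ almost everywhere.

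For $u\ge1$, the function $(u-v)p(v)$ is zero for $v\le0$, strictly increasing on $[0,1-\beta]$ and strictly decreasing afterwards. Thus $N=y-\beta(y-z)$ whenever $D\ge y$, and there $w(D,B)\le(y-z)+(D-y)/\beta$. Whenever $D<y$, we have $w(D,B)\le(D-z)_+/\beta$. Therefore
\[
\WEL(B)\le R+\frac{\omega_+(z)-R}{\beta}\le2R .
\]
So $\OPT\ge\frac12\ln(1/\beta)\,\WEL(B)$, and $\beta$ is arbitrary. \qed

\begin{remark}
For $n\ge2$, the case $\kappa=1$ of Theorem~\ref{thm:upper}(a) extends to any stochastic demand and any convex set of bounded policies containing $0$, provided that $\Psi_n$ has a maximizer $S$. The proof of Lemma~\ref{lem:potential} applies unchanged. Given a feasible aggregate $S'$, let $\theta\in[0,1]$ maximize $\WEL(\theta S')$. Then $\REV(\theta S')=\theta\frac{\mathrm d}{\mathrm d\theta}\WEL(\theta S')\ge0$. Hence $\WEL(S)\ge\Psi_n(S)\ge\Psi_n(\theta S')\ge(1-\frac1n)\WEL(S')$.
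\end{remark}

\section{Discussion and Future Research Directions}

Guarantees for strategic storage do not require a parametric model of the supply curve. For a deterministic demand curve of flatness $\kappa$, the best equilibrium of $n$ identical batteries loses at most a share $\kappa/n$ of the attainable saving, under every price function. For $\kappa<1$, no better bound in terms of $\kappa$ and $n$ is possible. The best equilibrium can thus lose nearly everything only if there is a single owner and demand has a nearly flat peak or trough. The two-level benchmark has both features.

Several questions remain. The constant in Theorem~\ref{thm:stoch} depends on the battery's limits. It would be useful to know when it can be made independent of them, and what its best value is for diffusion models of demand. For $n\ge2$, we do not know whether the bound $1/(1-\kappa)$ on the worst symmetric equilibrium is tight. Finally, our flatness bounds do not cover ramp limits, conversion losses, transmission networks or unequal batteries.

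\begin{thebibliography}{99}

\bibitem{AR03} S.~P. Anderson and R.~Renault. Efficiency and surplus bounds in Cournot competition. \emph{Journal of Economic Theory}, 113(2):253--264, 2003.

\bibitem{ABBX} J.~Anunrojwong, S.~R. Balseiro, O.~Besbes, and B.~Xu. Battery operations in electricity markets: Strategic behavior and distortions. arXiv:2406.18685.

\bibitem{BV85} T.~C. Bergstrom and H.~R. Varian. Two remarks on Cournot equilibria. \emph{Economics Letters}, 19(1):5--8, 1985.

\bibitem{BGSL} E.~Brock, S.~B. Gadipudi, S.~Sojoudi, and J.~Lavaei. Strategic arbitrage in electricity markets: A multi-agent policy optimization framework. arXiv:2610.30446, 2026.

\bibitem{CFGZ} J.~Cruise, L.~Flatley, R.~Gibbens, and S.~Zachary. Optimal control of storage incorporating market impact and with energy applications. arXiv:1406.3653, 2014.

\bibitem{CFZ} J.~Cruise, L.~Flatley, and S.~Zachary. Impact of storage competition on energy markets. arXiv:1606.05361, 2016.

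\bibitem{DMSW} Y.~Deng, J.~Mao, B.~Sivan, and K.~Wang. Approximately efficient bilateral trade. In \emph{STOC}, 2022. arXiv:2111.03611.

\bibitem{JNS} Z.~Jiang, X.~Nie, and S.~Skoulakis. The welfare gap of strategic storage: Universal bounds and price non-linearity. arXiv:2602.19660, 2026.

\bibitem{Lue69} D.~G. Luenberger. \emph{Optimization by Vector Space Methods}. Wiley, 1969.

\bibitem{McM64} M.~McManus. Equilibrium, numbers and size in Cournot oligopoly. \emph{Yorkshire Bulletin of Economic and Social Research}, 16(2):68--75, 1964.

\bibitem{Mye81} R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem{RS76} J.~Roberts and H.~Sonnenschein. On the existence of Cournot equilibrium without concave profit functions. \emph{Journal of Economic Theory}, 13(1):112--117, 1976.

\bibitem{Rus09} L.~R\"uschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{Journal of Statistical Planning and Inference}, 139(11):3921--3927, 2009.

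\bibitem{Sio10} R.~Sioshansi. Welfare impacts of electricity storage and the implications of ownership structure. \emph{The Energy Journal}, 31(2):173--198, 2010.

\bibitem{TX14} J.~N. Tsitsiklis and Y.~Xu. Efficiency loss in a Cournot oligopoly with convex market demand. \emph{Journal of Mathematical Economics}, 53:46--58, 2014.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:flat}}
\label{app:flat}

(i) The upper bound follows from $a\one\{a\le h<b\}\le\min\{h,b\}$. For the lower bound, let $m$ be a median of $D$ and take $b>1$. Summing the definition over the peaks at level $\min D$, with $a=m-\min D$, gives $(m-\min D)/2\le\kappa\int(D-\min D)$. This is trivial if $a=0$. The troughs at level $\max D$ give $(\max D-m)/2\le\kappa\int(\max D-D)$. Adding the two inequalities yields $\kappa\ge1/2$.

\medskip
(ii) Let $F(y)=|\{t\in I:h\ge y\}|$. The ratio in Definition~\ref{def:flat} is $a(F(a)-F(b))/\int_0^bF$, and we may assume $F(a)>0$. The convex function $F^q$ vanishes for large $y$, so a supporting line at $a$ has negative slope. Hence there are $A>0$ and $H>a$ such that
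\[
F(y)\ge\widetilde F(y):=A(H-y)_+^{1/q},
\]
with equality at $y=a$. Replacing $F$ by $\widetilde F$ can only increase the ratio. Put $\theta=\widetilde F(b)/\widetilde F(a)<1$. Then
\[
\int_b^\infty\widetilde F=\theta^{q+1}\int_a^\infty\widetilde F\le\theta\int_0^\infty\widetilde F .
\]
So, with $u=a/H$, the ratio is at most
\[
\frac{a\widetilde F(a)}{\int_0^\infty\widetilde F}=\Bigl(1+\frac1q\Bigr)u(1-u)^{1/q}.
\]
The right side is largest at $u=q/(q+1)$, where it equals $\kappa_q$.

\medskip
(iii) Let $H=\max h$ and $R=a|\{a\le h<b\}|\le a|I|$. We may assume $a\le H$. Put $\chi(y)=y$ for $y<a$ and $\chi(y)=\min\{y-a,a\}$ for $y\ge a$. Then $\min\{h,b\}-a\one\{a\le h<b\}\ge\chi(h)$.

The function $h$ rises from $0$ to $H$ and returns to $0$ at speed at most $\rho H/|I|$. Therefore
\[
\int_I\min\{h,b\}\di t-R\ge\frac{2|I|}{\rho H}\int_0^H\chi(y)\di y .
\]
The last integral is at least $a^2/2$ if $H\le2a$, and equals $a(H-a)$ if $H\ge2a$. In both cases it is at least $aH/4$. So $\int_I\min\{h,b\}\ge R+R/(2\rho)$, which gives $\kappa\le2\rho/(1+2\rho)$.

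Now let $D$ be $C^2$ with nondegenerate critical points, of which there are then finitely many. A peak or trough of small height $H$ lies in a small neighborhood of one of them. There $H$ is of order $|I|^2$ and $|D'|=O(|I|)$. All other peaks and troughs have $H$ bounded below. So a finite $\rho$ works. \qed

\section{Proofs of Claim~\ref{clm:sign} and Lemma~\ref{lem:shadow}}
\label{app:shadow}

\noindent\emph{Proof of Claim~\ref{clm:sign}.}
The objective is $(1-\frac1k)\int_{x-s}^xp+\frac1k\,s\,p(x-s)$. If $p(x)>0$, it is nonpositive for $s\le0$ and positive for small $s>0$. If moreover $p(x-s)<0$, some $s_0\in(0,s)$ has $p(x-s_0)=0$, and $s_0$ is strictly better than $s$. The case $p(x)<0$ is symmetric. If $p(x)=0$, both terms are nonpositive, and their sum is zero exactly when $p(x-s)=0$. \qed

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:shadow}(i).}
We solve a concave relaxation and then turn its solution into a solution of the original problem.

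\paragraph{Step 1: relaxation.} Let $\hat\psi(x,\cdot)$ be the least concave majorant of $\psi_k(x,\cdot)$ on $[-\Gamma,\Gamma]$. It is jointly continuous in $(x,s)$. The functional $\hat\Psi(S)=\int\hat\psi(D,S)\di t$ is concave and continuous on the closed, bounded, convex set $\C(\Gamma,C)\subset L^2(\T)$. By weak compactness it has a maximizer $\hat S$. Let $\hat e$ be a state of charge of $\hat S$.

\paragraph{Step 2: multipliers.} We use the following form of the Lagrange multiplier theorem~\cite[Section~8.3]{Lue69}. Suppose that $\hat\xi$ maximizes a concave function $\Phi$ over a convex set $X$ subject to $g(\xi)\ge0$. Here $g$ is an affine map into an ordered normed space, and $g(\xi)$ is interior to the positive cone for some $\xi\in X$. Then there is a positive continuous functional $\mu$ such that $\mu(g(\hat\xi))=0$ and $\hat\xi$ maximizes $\Phi+\mu\circ g$ over $X$.

Take $X=\{(e(0),S):e(0)\in\R,\ |S|\le\Gamma,\ \int S=0\}$ and $g=(e,C-e)$, a pair of continuous functions on $\T$. The point $(C/2,0)$ is strictly feasible. We obtain finite nonnegative measures $\mu_0$ and $\mu_1$, carried by $\{\hat e=0\}$ and $\{\hat e=C\}$, such that $(\hat e(0),\hat S)$ maximizes $\hat\Psi(S)-\int e\di(\mu_1-\mu_0)$ over $X$.

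Since $e(0)$ is free, $\mu_0(\T)=\mu_1(\T)$. So $\mu_1-\mu_0=\mathrm d\lambda$ for a function $\lambda$ on $\T$, and $\int e\di\lambda=\int\lambda S\di t$. The function
\[
v\longmapsto\sup\Bigl\{\hat\Psi(S)-\int\lambda S\ :\ |S|\le\Gamma,\ \int S=v\Bigr\}
\]
is finite and concave on $[-\Gamma,\Gamma]$. Add one of its supergradients at $0$ to $\lambda$. Then $\hat S$ maximizes $\int(\hat\psi(D,S)-\lambda S)$ subject only to $|S|\le\Gamma$, so it maximizes the integrand almost everywhere.

Let $s_-(t)$ and $s_+(t)$ be the least and greatest elements of $\A(D(t),\lambda(t))$. They are measurable, since $\min\A$ and $\max\A$ are semicontinuous. Let $H(t)=\max_{|s|\le\Gamma}\{\psi_k(D(t),s)-\lambda(t)s\}$. Passing to the concave majorant replaces the set of maximizers by its convex hull. Hence $s_-\le\hat S\le s_+$ almost everywhere.

\paragraph{Step 3: removing the relaxation.} On the closed set $Z=\{\hat e\in\{0,C\}\}$ we have $\hat S=0$ almost everywhere, so $s_-\le0\le s_+$. By Claim~\ref{clm:sign}, this forces $P(D)=\lambda$ and $0\in\A(D,\lambda)$. Put $S=0$ on $Z$.

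Divide the open set $\T\setminus Z$ into countably many arcs $J$ with $2\Gamma|J|<\inf_J\min\{\hat e,C-\hat e\}$. On each arc, let $S=s_-$ up to some time and $S=s_+$ afterwards. By the intermediate value theorem, this time can be chosen so that $\int_JS=\int_J\hat S$. Then $S$ has a state of charge that equals $\hat e$ on $Z$ and is within $2\Gamma|J|$ of $\hat e$ on each $J$. So $S\in\C(\Gamma,C)$, the function $\lambda$ is a shadow price for $S$, and $\Psi_k(S)=\int H+C\mu_1(\T)$.

Finally, any $S'\in\C(\Gamma,C)$ with state of charge $\tilde e$ satisfies
\[
\Psi_k(S')=\int\bigl(\psi_k(D,S')-\lambda S'\bigr)\di t+\int\tilde e\di\lambda\le\int H\di t+C\mu_1(\T).
\]
Thus $S$ is a maximizer. If $S'$ is also a maximizer, equality holds. This means that $S'\in\A(D,\lambda)$ almost everywhere and that $\lambda$ is a shadow price for $S'$. \qed

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:shadow}(ii).}
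Suppose that $\lambda$ jumps upward at $t$, so that $e(t)=C$. If $P(D(t))>\lambda(t-)$, then $S>0$ almost everywhere just before $t$, and so $e>C$ there. If $P(D(t))<\lambda(t+)$, then $S<0$ almost everywhere just after $t$, and again $e>C$. Both are impossible, so $\lambda(t+)\le P(D(t))\le\lambda(t-)$, a contradiction. Downward jumps are excluded in the same way. Hence $\lambda$ is continuous.

On a component $I$ of the open set $\{P(D)>\lambda\}$, the state of charge is strictly decreasing. So $I\ne\T$, and $0<e<C$ on $I$. Therefore $\lambda$ is constant on $I$, and it equals $P(D)$ at the endpoints. This gives $D>z_0$ on $I$ and $D=z_0$ at the endpoints, so $I$ is a component of $\{D>z_0\}$. The set $\{P(D)<\lambda\}$ is symmetric, and $\lambda=P(D)$ at all other times. In every case the value of $\lambda$ is a value of $P\circ D$. \qed

\section{Verification of Example~\ref{ex:noise}}
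\label{app:example}

Assumption (A1) holds because $m$ is continuous and $\sigma<m(1)<1-\sigma$.

For (A2), let $T_+$ be a half of the cycle on which $m$ is largest, and let $T_-$ be its complement. Fix $z\in(0,1)$. The probability $\Pr[D(t)>z]=\Pr[D(t)\ge z]$ is a continuous nondecreasing function of $m(t)$. This function is strictly increasing wherever its value lies in $(0,1)$. It is positive at $\max m$ and less than $1$ at $\min m$, so it is not constant. The integral of the probability over $T_+$ therefore exceeds its integral over $T_-$.

It remains to show that $\kappa_\pm<1$. Suppose first that $Z(t)$ is uniform. For $x>1-2\sigma$, the density of $\nu$ is proportional to $|\{m\ge x-\sigma\}|$, which is nonincreasing. So $y\mapsto\nu([y,1])$ is convex on $(1-2\sigma,\infty)$. The computation in Lemma~\ref{lem:flat}(ii), with $q=1$, gives $\kappa_+(z)\le1/2$ for $z\in(1-2\sigma,1)$. In general,
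\[
1-\kappa_+(z)=\inf_{y>z}\frac{\int\bigl[(x-z)_+-(y-z)\one\{x\ge y\}\bigr]\di\nu(x)}{\int(x-z)_+\di\nu(x)},
\]
and both integrands are nonnegative. The measure $\nu$ lies between two positive multiples of the corresponding measure for uniform noise. So $1-\kappa_+(z)$ stays bounded away from zero as $z\uparrow1$. The bottom end is symmetric. \qed

\end{document}
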